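\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Error Analysis of the Deep Ritz Method for Three-Layer Networks Trained with PGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Lai and Wang gave an $H^1$ convergence rate for an overparameterized three-layer tanh network trained by projected gradient descent (PGD) on the deep Ritz loss. We give a short proof of their theorem, with the same algorithm, rates and failure probability, for Robin, Neumann and Dirichlet conditions. One neuron of the second hidden layer is already a mollifier, so approximation reduces to a convolution. The loss is quadratic, so generalization reduces to pairs of neurons. The initial weights fill the parameter cube, so PGD competes with every infinitely wide network that obeys the constraint on the outer weights. The only results quoted are textbook Sobolev and elliptic estimates and Bernstein's inequality. The proof covers unbounded boundary data in $H^{1/2}(\partial\Omega)$ and needs far fewer subnetworks.
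\end{abstract}

\section{Introduction}

The deep Ritz method (DRM) \cite{EY} solves an elliptic equation by minimizing a Monte Carlo version of its energy over neural networks. Its accuracy depends on how well a network can approximate the solution, how well the samples represent the energy, and how well the training algorithm minimizes a nonconvex loss. Early analyses such as \cite{JLLWY,MZ} leave the last question aside.

Jiao, Lai and Wang \cite{JLW} treated all three for three-layer tanh networks trained with PGD. For approximation they combine local polynomials, an approximate partition of unity, and networks that emulate monomials and products. For generalization they use symmetrization, chaining and the entropy of a $C^1$ ball. For optimization they compute a Lipschitz constant of the gradient layer by layer. We show that their theorem needs none of these tools. References to \cite{JLW} are to the arXiv version of May 2024.

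\subsection{Main Results}

We state the Robin case here. Theorem \ref{main} is the complete statement and contains \cite[Theorem 5]{JLW}.

\begin{theorem}[informal version]
Train a sum of $A\ge n^{5d^2+10d+2}$ three-layer tanh subnetworks by PGD on $n$ interior and $n$ boundary samples. Use a step size $\eta\le Cn^{-103d^3/(144d^3+2)}/A$ and $T\ge1/\eta$ steps. With probability at least $1-C/n$, the last iterate satisfies
\[
\|f_{W_T}-u_R\|_{H^1(\Omega)}\le C\max\{1,1/\beta\}\,n^{-\frac1{288d^3+4}}.
\]
\end{theorem}

\subsection{Our Contributions}

\begin{enumerate}
\item We approximate the solution by convolving it with a single neuron. No finite approximating network has to be designed, because any measure on the neuron parameters can be rounded to the initial weights.
\item We bound the generalization error by bilinearity and a union bound, and the Hessian of the loss by differentiating twice along a line. One estimate for one neuron (Lemma \ref{neuron}) serves both purposes.
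\item We obtain the theorem under its stated hypothesis $g\in H^{1/2}(\partial\Omega)$. The bounded-difference argument in \cite[Theorem 3]{JLW} needs $g$ to be bounded. We also avoid the entropy integral in the proof of \cite[Proposition 2]{JLW}, which diverges at zero for $d\ge2$.
\item The exponent of $n$ in the number of subnetworks becomes quadratic in $d$ instead of exponential. For bounded $g$ the same proof gives a better rate (Remark \ref{better}).
\end{enumerate}

\subsection{Related Works}

Besides \cite{JLW}, the closest work is \cite{JLWYZ}, which is also the basis of the complete DRM analysis in the review \cite{JWYZ}. It proves a different theorem, for bounded Neumann data, depth growing with $d$ and larger projection radii, and it also approximates by local polynomials. Like \cite{JLWYZ}, we compare the output with an approximant instead of an empirical minimizer, and we use the $\ell^1$ constraint to make the generalization bound independent of the width. The latter principle goes back at least to \cite{Bartlett}.

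The optimization strategy is that of Drews, Kohler and Krzy\.zak \cite{DK,KK}, which \cite{JLW} also follows: find good inner weights in the initialization, spread each outer weight over many copies, and use convexity in the outer layer. We carry it out with the standard three-point inequality for a projected gradient step (cf.\ \cite[Lemma 2.3]{BT}).

That two hidden layers with $2d+1$ sigmoidal units can form a localized bump is classical \cite{CLM}. So are writing a function as an integral of neurons \cite{Barron} and realizing such an integral with random features \cite{RR}. See \cite{DMSW,HW} for recent uses of the last two ideas in PDEs, with shallow tanh networks and frozen hidden weights.

\subsection{Organization of This Paper}

Sections 2 and 3 give the setting and the tools. Section 4 splits the error into three parts, which Sections 5--7 estimate. Section 8 proves the main theorem, and Section 9 concludes.

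\section{Deep Ritz Method}\label{setting}

Let $\Omega\subset(0,1)^d$ be a convex domain with smooth boundary. Assume
\begin{equation}\label{data}
f,w\in L^\infty(\Omega),\qquad w\ge c_w>0,\qquad g\in H^{1/2}(\partial\Omega),\qquad\beta>0.
\end{equation}
Let $u_R$, $u_N$ and $u_D$ be the weak solutions of $-\Delta u+wu=f$ with the boundary conditions $u+\beta\partial_{\mathbf n}u=g$, $\partial_{\mathbf n}u=g$ and $u=0$, respectively.

We treat the first two problems together. Put $(u,\alpha,\gamma)=(u_R,1/\beta,1/\beta)$ or $(u_N,0,1)$, and $\kappa=\max\{1,\alpha\}$. Then $a(u,v)=\ell(v)$ for all $v\in H^1(\Omega)$, where
\[
a(v,v')=\int_\Omega(\nabla v\cdot\nabla v'+wvv')+\alpha\int_{\partial\Omega}vv',\qquad
\ell(v)=\int_\Omega fv+\gamma\int_{\partial\Omega}gv.
\]
The Ritz energy is $L(v)=\frac12a(v,v)-\ell(v)$. Draw independent uniform points $X_1,\dots,X_n\in\Omega$ and $Y_1,\dots,Y_n\in\partial\Omega$. Define $\widehat a,\widehat\ell,\widehat L$ by replacing each integral with the corresponding sample mean, multiplied by $|\Omega|$ or $|\partial\Omega|$.

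The network is
\[
f_W(x)=\sum_{s=1}^A\Big[W_s^3\tanh\big(W_s^2\tanh(W_s^1x+b_s^1)+b_s^2\big)+b_s^3\Big],
\]
where each subnetwork has hidden widths $m_1=5d$ and $m_2=\binom{2d+1}{d+1}$. Write $W=(z,\Theta)$, where the vector $z$ lists the outer parameters $W_s^3,b_s^3$ and $\Theta$ lists the inner ones. Each unit of the second hidden layer computes a function
\[
\phi_\theta(x)=\tanh\Big(b_0+\sum_{j=1}^{5d}\lambda_j\tanh(\omega_j\cdot x+b_j)\Big),
\]
which we call a \emph{neuron}. Its parameter $\theta=(b_0,(\lambda_j,\omega_j,b_j)_j)$ has dimension $p=5d^2+10d+1$.

Set
\[
N=n^{\frac1{144d^3+2}},\qquad M=N^{d^3},\qquad\text{so that}\quad n=M^{144}N^2.
\]
Fix any constants $c_1,c_2,c_3>0$, and let
\begin{equation}\label{par}
\begin{gathered}
B=c_1M^{10},\qquad R=c_2M^{11},\qquad r=\tfrac12M^{-83/2},\\
A\ge n^{p+1},\qquad 0<\eta\le c_3M^{-103}/A,\qquad T\ge1/\eta.
\end{gathered}
\end{equation}
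Initially $z_0=0$, and the entries of $\Theta_0$ are independent and uniform on $[-B,B]$. Let $\mathcal I$ be the set of $\Theta$ in which each block $W_s^l$ and $b_s^l$ ($l=1,2$) is within Frobenius distance $r$ of its initial value. With $F(W)=\widehat L(f_W)$, PGD is the iteration
\[
W_{t+1}=\operatorname{proj}_{\mathcal C}\big(W_t-\eta\nabla F(W_t)\big),\qquad
\mathcal C=\{z:|z|_1\le R\}\times\mathcal I.
\]

\begin{remark}
The choices in \cite[Theorem 5]{JLW} are the special case $T=1/\eta$, $A=n^{415d^4(d+3)5^{d+2}/(288d^3+4)}$. Indeed, this exponent exceeds $125d(d+3)>p+1$. We read three items of \cite{JLW} as its proofs use them. The space printed as $H^{1/2}(\Omega)$ is $H^{1/2}(\partial\Omega)$. The quantity $\|W^3\|_1$, printed with an extra square root, is the $\ell^1$ norm. Finally, $\beta$ is positive; for negative $\beta$ the Robin problem need not be well posed.
\end{remark}

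The constants in $C$, $\lesssim$ and $\asymp$ depend only on $d,\Omega,c_1,c_2,c_3,c_w$ and the norms of $f,w,g$ in \eqref{data}. They do not depend on $n,A,\eta,T$ or $\beta$. We assume throughout that $n$ exceeds such a constant. This loses nothing, since a claim with probability $1-C/n$ is empty for $n\le C$. We write $|\cdot|$ for the Euclidean norm, and function norms are taken over $\Omega$ unless indicated.

\section{Preliminaries}

\subsection{Sobolev Spaces}

We use three classical facts; see \cite{AF} and \cite[Chapters 1 and 2]{Grisvard}.
\begin{itemize}
\item[(S1)] The trace $H^1(\Omega)\to H^{1/2}(\partial\Omega)$ is bounded and has a bounded right inverse. The space $H^{1/2}(\partial\Omega)$ embeds in $L^{2d/(d-1)}(\partial\Omega)$, which means $L^\infty$ if $d=1$.
\item[(S2)] Each $v\in H^2(\Omega)$ has an extension $U$ supported in $[-1,2]^d$ with $\|U\|_{H^k(\mathbb R^d)}\lesssim\|v\|_{H^k}$ for $k=1,2$.
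\item[(S3)] If $v\in H^1$, $\Delta v\in L^2$ and $\partial_{\mathbf n}v\in H^{1/2}(\partial\Omega)$ in the weak sense, then $\|v\|_{H^2}\lesssim\|v\|_{H^1}+\|\Delta v\|_{L^2}+\|\partial_{\mathbf n}v\|_{H^{1/2}(\partial\Omega)}$. If $v\in H_0^1$ and $\Delta v\in L^2$, then $\|v\|_{H^2}\lesssim\|\Delta v\|_{L^2}$.
\end{itemize}
The next lemma tracks the dependence on $\beta$. Its last assertion is known \cite{JLLWY}, and we prove it with the splitting used in \cite[Appendix A]{JLW}.

\begin{lemma}\label{pde}
We have $\|u\|_{H^1}\lesssim1$ and $\|u\|_{H^2}\lesssim\kappa$. If $g=0$, then $\|u_R-u_D\|_{H^1}\lesssim\beta$.
\end{lemma}
\begin{proof}
Testing the equations for $u_N$ and $u_D$ with the solutions themselves bounds their $H^1$ norms. For $u_R$, extend $g$ to $\bar g\in H^1$ by (S1) and test with $e=u_R-\bar g$. With $a_0$ the interior part of $a$, this gives
\[
a_0(e,e)+\frac1\beta\int_{\partial\Omega}e^2=\int_\Omega fe-a_0(\bar g,e)\lesssim\|e\|_{H^1}.
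\]
Hence $\|u\|_{H^1}\lesssim1$. Since $\Delta u=wu-f$ and $\partial_{\mathbf n}u=\gamma g-\alpha u$, (S1) and (S3) give $\|u\|_{H^2}\lesssim\kappa$. They also give $\|\partial_{\mathbf n}u_D\|_{H^{1/2}(\partial\Omega)}\lesssim\|u_D\|_{H^2}\lesssim1$. If $g=0$, then $(u_R-u_D)/\beta$ solves the Robin problem with source $0$ and boundary datum $-\partial_{\mathbf n}u_D$, so the $H^1$ bound applies to it.
\end{proof}

\subsection{Concentration Inequality}

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with $|\xi_i|\le b$ and $\mathbb E\xi_i^2\le\sigma^2$, and let $\tau>0$. Bernstein's inequality \cite[Theorem 2.10]{BLM} implies that, with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{bern}
\Big|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi_1\Big|\le\sigma\sqrt{\frac{2\tau}n}+\frac{b\tau}n.
\end{equation}

\subsection{Derivatives of a Neuron}

\begin{lemma}\label{neuron}
For $\theta\in[-2B,2B]^p$, each derivative in $\theta$ of order $k\in\{0,1,2\}$ satisfies $\|\partial_\theta^k\phi_\theta\|_{C^1}\lesssim B^{2+k}$.
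\end{lemma}
\begin{proof}
Since $\tanh'=1-\tanh^2$, every derivative of $\phi_\theta(x)$ is a polynomial in $\theta$ and in the bounded quantities $x_i$, $\tanh(\omega_j\cdot x+b_j)$ and $\phi_\theta(x)$. By the chain rule, differentiating in $\theta$ raises the degree in $\theta$ by at most one, and differentiating in $x$ raises it by at most two.
\end{proof}

Let $\Phi=\{1\}\cup\{\phi_\theta:\theta\in[-2B,2B]^p\}$. Let $\mathcal F$ be the set of finite sums $\sum_iz_i\phi_i$ with $\phi_i\in\Phi$ and $\sum_i|z_i|\le R$. Then $f_W\in\mathcal F$ for all $W\in\mathcal C$, and
\begin{equation}\label{size}
\|v\|_\infty\le R,\qquad\|v\|_{C^1}\lesssim RB^2\lesssim M^{31}\qquad(v\in\mathcal F).
\end{equation}
We will also use the almost sure bound
\begin{equation}\label{forms}
|a(v,v')|+|\widehat a(v,v')|\lesssim\kappa\|v\|_{C^1}\|v'\|_{C^1}.
\end{equation}

\section{Error Decomposition}

The three terms below are the approximation, generalization and optimization errors.

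\begin{lemma}\label{dec}
For $v,\bar v\in\mathcal F$,
\[
\|v-u\|_{H^1}^2\lesssim\kappa\|\bar v-u\|_{H^1}^2+\big[(L-\widehat L)(v)-(L-\widehat L)(\bar v)\big]_++\big[\widehat L(v)-\widehat L(\bar v)\big]_+.
\]
\end{lemma}
\begin{proof}
The weak equation gives $L(v)-L(u)=\frac12a(v-u,v-u)$, and likewise for $\bar v$. By (S1), $\|e\|_{H^1}^2\lesssim a(e,e)\lesssim\kappa\|e\|_{H^1}^2$ for all $e\in H^1$. The two expressions in brackets sum to $L(v)-L(\bar v)$.
\end{proof}

\section{Approximation Error}

For a signed measure $\mu$ on $[-B,B]^p$ with total variation $\|\mu\|$, define the infinitely wide network
\[
f_\mu=\int\frac{1+\phi_\theta}2\,d\mu(\theta),\qquad\text{so that}\quad\|f_\mu\|_\infty\le\|\mu\|.
\]
Our mollifier is the following function, for $M^{-3}\le h\le1/N$:
\begin{gather*}
K_h(x)=\frac12+\frac12\tanh\Big(\frac1h-\frac{q(x)}{h^3}\Big),\\
q(x)=\sum_{i=1}^d\big(2\tanh1-\tanh(1+x_i)-\tanh(1-x_i)\big).
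\end{gather*}
For $y\in[-1,2]^d$, the translate $K_h(\cdot-y)$ has the form $(1+\phi_{\theta(y,h)})/2$. It uses $2d$ of the first-layer units, and its parameters are $O(h^{-3})=O(M^9)$. Hence $\theta(y,h)\in[-B,B]^p$.

\begin{lemma}\label{bump}
Let $Q=[-2,2]^d$. Then $K_h(0)\ge1-e^{-2/h}$ and
\[
\int_QK_h\asymp h^d,\qquad\int_Q|x|K_h\lesssim h^{d+1},\qquad\|K_h\|_{H^1(Q)}\lesssim h^{d/2-3}.
\]
\end{lemma}
\begin{proof}
The identity $\tanh(1+t)+\tanh(1-t)=2\sinh2/(\cosh2+\cosh2t)$ shows that $q(x)\asymp|x|^2$ on $Q$. Since $\frac12+\frac12\tanh t=(1+e^{-2t})^{-1}$, we have $0<K_h<1$, the bound on $K_h(0)$, and
\[
K_h\ge\tfrac12\ \text{ where }q\le h^2,\qquad K_h\le e^{-2/h}\ \text{ where }q\ge2h^2.
\]
This gives both integral estimates. The last bound follows from $|\nabla K_h|\lesssim h^{-3}K_h$ and $K_h^2\le K_h$.
\end{proof}

\begin{theorem}\label{app}
For $M^{-3}\le h\le1/N$ there is a signed measure $\nu$ on $[-B,B]^p$ with $\|\nu\|\lesssim h^{-d}$ and $\|f_\nu-u\|_{H^1}^2\lesssim\kappa h$.
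\end{theorem}
\begin{proof}
Let $U$ extend $u$ as in (S2), and put $Z=\int_QK_h$. Let $\nu$ be the image of $Z^{-1}U(y)\,dy$ under $y\mapsto\theta(y,h)$. Then $\|\nu\|\le Z^{-1}\|U\|_{L^1(\mathbb R^d)}\lesssim h^{-d}$, and
\[
f_\nu(x)=\frac1Z\int_QK_h(y)\,U(x-y)\,dy\qquad(x\in\Omega).
\]
By Lemma \ref{pde}, $\|U(\cdot-y)-U\|_{H^1}\lesssim\min\{1,\kappa|y|\}\le\sqrt{\kappa|y|}$. Jensen's inequality and Lemma \ref{bump} now give $\|f_\nu-u\|_{H^1}^2\lesssim Z^{-1}\int_Q\kappa|y|K_h(y)\,dy\lesssim\kappa h$.
\end{proof}

\section{Generalization Error}

If $g$ is unbounded, one boundary sample may be too large to average out at confidence $1-C/n$. We keep its contribution as a separate term.

\begin{theorem}\label{gen}
With probability at least $1-C/n$, we have $\max_j|g(Y_j)|\lesssim n$, and there are $y_*\in\partial\Omega$ and $\epsilon\in\mathbb R$ with $|\epsilon|\lesssim\kappa n^{-1/d}$ such that
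\[
\big|L(v)-\widehat L(v)-\epsilon v(y_*)\big|\lesssim\kappa/M\qquad\text{for all }v\in\mathcal F.
\]
If $|g|\le n^{3/4}$, one may take $\epsilon=0$.
\end{theorem}
\begin{proof}
By (S1), Markov's inequality and a union bound, $\max_j|g(Y_j)|\lesssim n^{1-1/d}$ except with probability $C/n$. Also $\mathbb P(|g(Y_1)|>n^{3/4})\lesssim n^{-3/2}$, so the probability that two samples exceed $n^{3/4}$ is $\lesssim n^2n^{-3}=1/n$. Let $\widetilde\ell$ be $\widehat\ell$ with $g$ replaced by $g\mathbf 1_{\{|g|\le n^{3/4}\}}$. Outside these two events, $\widehat\ell(v)=\widetilde\ell(v)+\epsilon v(y_*)$ with $\epsilon$ and $y_*$ as stated. By bilinearity, the quantity to be estimated is then at most $R^2D$, where
\[
D=\sup_{\phi,\psi\in\Phi}\Big(|(a-\widehat a)(\phi,\psi)|+|(\ell-\widetilde\ell)(\phi)|\Big).
\]

Restrict $\theta$ to a grid of mesh $n^{-2}$. This leaves at most $n^{3p}$ elements of $\Phi$. By Lemma \ref{neuron} and \eqref{forms}, it changes $D$ by at most $C\kappa(B^2+n^{3/4})B^3n^{-2}\lesssim\kappa/n$.

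For fixed $\phi$ and $\psi$, each of $\widehat a(\phi,\psi)$ and $\widetilde\ell(\phi)$ is a mean of $n$ i.i.d.\ variables with $b\lesssim\kappa n^{3/4}$ and $\sigma\lesssim\kappa B^4$. Their expectations are $a(\phi,\psi)$ and $\ell(\phi)+O(\kappa n^{-3/4})$, because $g\in L^2(\partial\Omega)$. Apply \eqref{bern} with $\tau=(6p+1)\ln n$ to all pairs from the grid. With probability at least $1-4/n$,
\[
D\lesssim\kappa\big(B^4n^{-1/2}+n^{-1/4}\big)\ln n\lesssim\kappa M^{-32}\ln n.
\]
Hence $R^2D\lesssim\kappa M^{-10}\ln n\lesssim\kappa/M$.
\end{proof}

\section{Optimization Error}

We first round an arbitrary measure to the initial weights.

\begin{lemma}\label{round}
With probability at least $1-4/n$, the following holds. For every signed measure $\mu$ on $[-B,B]^p$ with $\|\mu\|\le R$ there is $\bar z$ with
\[
|\bar z|_1\le R,\qquad|\bar z|^2\le R^2/n,\qquad\sup_{\Theta\in\mathcal I}\|f_{(\bar z,\Theta)}-f_\mu\|_{C^1}\lesssim M^{-1/2}.
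\]
\end{lemma}
\begin{proof}
Partition $[-B,B]^p$ into $J=\lceil2B/r\rceil^p\le n^{p/2}$ equal cubes. Assign each subnetwork to the cube containing the initial parameter of its first neuron. The number assigned to a given cube is binomial with mean $A/J\ge2n$. By Chebyshev's inequality, every cube receives at least $n$ subnetworks, except with probability $4J^2/A\le4/n$.

For each cube $S$ choose $n$ of its subnetworks. In each of these, set the outer weight of the first neuron and the outer bias to $\mu(S)/(2n)$. Set all other outer parameters to zero. Then $|\bar z|_1\le R$ and $|\bar z|^2\le|\bar z|_1|\bar z|_\infty\le R^2/n$. For $\Theta\in\mathcal I$, the parameter of each chosen neuron is within $2r$, in every coordinate, of all points of its cube. By Lemma \ref{neuron}, the $C^1$ error is $\lesssim RB^3r\asymp M^{11+30-83/2}=M^{-1/2}$.
\end{proof}

The last iterate of PGD does almost as well as any such $\bar z$.

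\begin{theorem}\label{opt}
Suppose $\kappa\le M^{32}$ and $\max_j|g(Y_j)|\lesssim n$. For every $\bar z$ with $|\bar z|_1\le R$ there is $t<T$ such that $F(W_T)\le F(\bar z,\Theta_t)+|\bar z|^2/2$.
\end{theorem}
\begin{proof}
Let $W\in\mathcal C$, let $e$ be a unit vector in parameter space, and write $f_W=\sum_iz_i\phi_i$ with $\phi_i\in\Phi$. The outer coordinates $e_i$ of $e$ satisfy $\sum_i|e_i|\lesssim\sqrt A$, and $\sum_i|z_i|\le R\le\sqrt A$. Each $\phi_i$ depends on at most $p$ parameters. So the product rule and Lemma \ref{neuron} give $\|\partial_e^kf_W\|_{C^1}\lesssim\sqrt A\,B^{2+k}$ for $k=0,1,2$. By \eqref{forms} and $|\widehat\ell(v)|\lesssim\kappa n\|v\|_\infty\le\kappa\sqrt A\|v\|_\infty$,
\[
\partial_e^2F=\widehat a(\partial_ef_W,\partial_ef_W)+\widehat a(f_W,\partial_e^2f_W)-\widehat\ell(\partial_e^2f_W)\lesssim\kappa AB^6\lesssim AM^{92}.
\]
By \eqref{par}, $\partial_e^2F\le1/\eta$ on the convex set $\mathcal C$. Therefore, for $V\in\mathcal C$,
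\[
F(V)\le G_t(V):=F(W_t)+\nabla F(W_t)\cdot(V-W_t)+\frac{|V-W_t|^2}{2\eta}.
\]

The iterate $W_{t+1}$ minimizes the quadratic $G_t$ over $\mathcal C$, so
\[
F(W_{t+1})\le G_t(W_{t+1})\le G_t(V)-\frac{|V-W_{t+1}|^2}{2\eta}\qquad(V\in\mathcal C).
\]
Taking $V=W_t$ shows that $F(W_t)$ is nonincreasing. Now take $V=(\bar z,\Theta_t)$. Since $\widehat a$ is positive semidefinite, $F$ is convex in $z$, and we get
\[
F(W_T)\le F(W_{t+1})\le F(\bar z,\Theta_t)+\frac{|\bar z-z_t|^2-|\bar z-z_{t+1}|^2}{2\eta}.
\]
Average over $t=0,\dots,T-1$, and use $z_0=0$ and $\eta T\ge1$.
\end{proof}

\section{Convergence Rate of DRM}

\begin{theorem}\label{main}
Assume \eqref{data}, and run PGD as in Section \ref{setting} with the parameters \eqref{par}. Each of the following holds with probability at least $1-C/n$.
\begin{enumerate}
\item[(1)] For the Robin loss,
\[
\|f_{W_T}-u_R\|_{H^1(\Omega)}\le C\max\{1,1/\beta\}\,n^{-\frac1{288d^3+4}}.
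\]
\item[(2)] For the Neumann loss,
\[
\|f_{W_T}-u_N\|_{H^1(\Omega)}\le Cn^{-\frac1{288d^3+4}}.
\]
\item[(3)] For the Robin loss with $g=0$ and $\beta=n^{-1/(576d^3+8)}$,
\[
\|f_{W_T}-u_D\|_{H^1(\Omega)}\le Cn^{-\frac1{576d^3+8}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (1) and (2) both say that $\|f_{W_T}-u\|_{H^1}^2\lesssim\kappa^2/N$. Part (3) follows from (1) and Lemma \ref{pde}, since there $\beta=N^{-1/4}$. If $\kappa>M^{32}$, then \eqref{size} and Lemma \ref{pde} already give $\|f_{W_T}-u\|_{H^1}\lesssim M^{31}\le\kappa/M$, which suffices. So let $\kappa\le M^{32}$, and work on the events of Theorem \ref{gen} and Lemma \ref{round}.

Given any $\mu$ with $\|\mu\|\le R$, take $\bar z$ from Lemma \ref{round} and $t$ from Theorem \ref{opt}. Apply Lemma \ref{dec} to $v=f_{W_T}$ and $\bar v=f_{(\bar z,\Theta_t)}$. The optimization term is at most $R^2/n\lesssim1/M$. The generalization term is at most $[\epsilon(v-\bar v)(y_*)]_++C\kappa/M$. Put $\varsigma=\operatorname{sign}\epsilon$. Since $|v(y_*)|\le R$ and $\|\bar v-f_\mu\|_{C^1}\lesssim M^{-1/2}$, we obtain
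\begin{equation}\label{oracle}
\|f_{W_T}-u\|_{H^1}^2\lesssim\kappa\|f_\mu-u\|_{H^1}^2+\frac\kappa M+|\epsilon|\big(1+R-\varsigma f_\mu(y_*)\big).
\end{equation}
This holds for all such $\mu$ at once, so $\mu$ may depend on the samples.

Let $\nu$ be given by Theorem \ref{app} with $h=1/N$. Then $\|\nu\|\le CN^d\le R$, and for $\mu=\nu$ the first two terms of \eqref{oracle} are $\lesssim\kappa^2/N$. This finishes the proof if $\epsilon=0$. It also does so if $d\le13$, because $|\epsilon|\lesssim\kappa N^{-144d^2}$ and hence
\[
|\epsilon|(1+2R)\lesssim\kappa N^{d^2(11d-144)}\le\kappa/N.
\]

If $d\ge14$, we spend the unused outer weight on a narrow bump at $y_*$. With $\rho=M^{-3}$, let
\[
\mu=\nu+\varsigma\,(R-\|\nu\|)\,\delta_{\theta(y_*,\rho)}.
\]
Then $\|\mu\|\le R$, and Lemma \ref{bump} gives
\begin{gather*}
\|f_\mu-f_\nu\|_{H^1}\lesssim R\rho^{d/2-3}\le R\rho^4\lesssim1/M,\\
R-\varsigma f_\mu(y_*)\le2\|\nu\|+Re^{-2/\rho}\lesssim N^d.
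\end{gather*}
So the first term of \eqref{oracle} is still $\lesssim\kappa^2/N$, and the last is $\lesssim\kappa N^{d-144d^2}\le\kappa/N$.
\end{proof}

\begin{remark}\label{better}
Suppose $g$ is bounded, and let $C$ also depend on $\|g\|_\infty$. Then $\epsilon=0$ in \eqref{oracle}. Taking $h=N^{-d^2}$ in Theorem \ref{app} gives $\|\nu\|\le CM\le R$, and therefore
\[
\|f_{W_T}-u\|_{H^1(\Omega)}\le C\kappa\,n^{-\frac{d^2}{288d^3+4}}.
\]
The algorithm is unchanged, and the exponent is larger by a factor $d^2$.
\end{remark}

\section{Conclusion}

The theorem of Jiao, Lai and Wang follows by inserting a mollified solution into the quasi-optimality estimate \eqref{oracle}. The second hidden layer is used only to form the mollifier, and overparameterization only to fill the parameter cube of one neuron. As in \cite{JLW}, the projection keeps the inner weights near their initial values, so the argument says nothing about training in which the features change substantially.

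\end{document}
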